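# Least Squares for Total Effects in Graphs of Any Size: A Finite-Sample Efficiency Bound and the Threshold for Attaining It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating an identified total effect in a linear structural equation model whose graph is known up to a maximally oriented partially directed acyclic graph (MPDAG). Existing efficiency theory fixes the graph and its coefficients and lets the sample size $n$ grow. We give a theory that holds uniformly over graphs and coefficients, including points where the asymptotic variance vanishes. It rests on a closed-form efficiency bound with terms of all orders in $1/n$.

Let the graph have $p$ vertices, in-degree $d$ and depth $L$. We prove that some estimator attains the bound uniformly **if and only if** $d+\min(L,\log p)=o(n)$, and that recursive least squares then does so. Under Gaussian errors and $n\gtrsim d+L$, recursive least squares with $n+O(\sqrt{n(d+L)})$ observations has, at every parameter value and for any $p$, a variance no larger than that of any unbiased estimator with $n$ observations. Local minimax bounds extend the optimality, up to constants, to all estimators. Finally, we show that the coverage of the Wald interval can tend to zero, and we construct a uniformly valid interval whose length is of locally optimal order. The upper bounds and the interval do not need Gaussian errors.

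**Keywords:** structural equation model, causal inference, Bhattacharyya bound, local minimax risk, singular parameter, honest confidence interval

## 1. Introduction

In a linear structural equation model (SEM) with independent errors, a total effect is a sum, over directed paths, of products of edge coefficients (Wright, 1934). Guo and Perković (2022) proposed fitting the coefficients by least squares and substituting them into this sum. Their estimator, $\mathcal G$-regression, applies to every point or joint effect identified from an MPDAG $\mathcal G$. They proved that no regular estimator based on the sample covariance has a smaller asymptotic variance.

That result linearizes the sum of products around a fixed parameter in a fixed graph, which leaves out two important situations. First, the graph may have many more edges than there are observations, so that the neglected products of estimation errors are very numerous. Second, the linear term may be small or zero, as happens when each causal path contains two weak edges. The gain over covariate adjustment can be arbitrarily large near such points, but the linearization does not describe it. We therefore ask three questions.

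**Finite-sample efficiency.** What replaces the asymptotic variance bound for an arbitrary graph, parameter and sample size?

**Attainability.** How large can the graph be, relative to $n$, before no estimator reaches this bound?

**Honesty.** Can a confidence interval have this precision while keeping its coverage uniformly over graphs and parameters?

We answer all three. The bound is
$$R(1/n)=a^\top(nI-Q)^{-1}b,$$
where $a$, $b$ and the nilpotent matrix $Q$ are explicit and nonnegative. Its leading term $a^\top b/n$ is the bound of Guo and Perković.

- The risk of $\mathcal G$-regression is at most $R((1+\delta)/n)$, with $\delta$ of order $\sqrt{(d+L)/n}$. Outside a rare event, $L$ can be replaced by $\log p$ (Theorem 4).
- Under Gaussian errors, the same function bounds from below the variance of every unbiased estimator, with a sharp constant (Theorem 7). It also bounds the local minimax risk of all estimators (Theorem 9).
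- The condition $d+\min(L,\log p)=o(n)$ is necessary and sufficient for attaining the bound (Theorem 11). A sparse graph may be arbitrarily wide, or much deeper than $n$, but it cannot be both.
- An interval computed from an estimate of $R$ is uniformly valid and has length of locally optimal order (Theorem 14).

These results place no restriction on the size of the coefficients, the error variances or the conditioning of the covariance matrix.

The paper is organized as follows. Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 introduces the bound. Sections 5 and 6 contain the upper and lower bounds, respectively. Section 7 treats confidence intervals.

## 2. Related work

Asymptotic efficiency in a fixed graph has been studied for adjustment estimators by Henckel et al. (2022) and Rotnitzky and Smucler (2020), for covariance-based estimators by Guo and Perković (2022), and nonparametrically by Guo et al. (2023). Finite-sample variances are available for particular small graphs (Gupta et al., 2021). For large graphs, Maathuis et al. (2009) and Nandy et al. (2017) prove consistency, but not efficiency, of procedures that also learn the graph.

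A vanishing gradient is a well-known obstacle to Wald inference (Drton and Xiao, 2016). Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) give minimum distance procedures for a parameter of fixed dimension. Sturma et al. (2024) test many polynomial constraints with incomplete U-statistics. Zhao (2026) studies the price of honesty after causal discovery. To our knowledge, no earlier work gives an efficiency bound for total effects that is uniform over graphs and parameters, or determines when such a bound can be attained.

Several of our tools are classical. Variance bounds from higher derivatives are due to Bhattacharyya (1946), and our formula for $R$ extends the variance of a product of independent factors (Goodman, 1962). We use the van Trees method in the form of Gill and Levit (1995), and moduli of continuity as in Donoho and Liu (1991). Martingale expansions of plug-in errors also appear in off-policy evaluation (Duan et al., 2020). Lemmas 5 and 15 follow the inductive pattern of the hypercontractive and reverse hypercontractive inequalities (see O'Donnell, 2014).

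The difficulty specific to an SEM is that each response is a regressor further downstream. Hence the fitted regressions are dependent, and changing one coefficient changes the information about the others.

## 3. Linear SEMs and $\mathcal G$-regression

### 3.1 Block-recursive form

Let $X=\Gamma^\top X+\epsilon$ be indexed by $V$, where $\Gamma$ is supported on the edges of a directed acyclic graph (DAG). The errors $\epsilon_v$ are independent, with mean zero and finite positive variances. The DAG belongs to the class represented by a known MPDAG $\mathcal G$. A known DAG is a special case. We observe $n$ independent copies of $X$, which form the rows of $\mathbf X$.

Suppose the total effect $\tau_{AY}\in\mathbb R^{|A|}$ of $A\subset V$ on $Y\notin A$ is identified from $\mathcal G$. Our target is a fixed contrast $\tau=w^\top\tau_{AY}$. The *buckets* $B_1,\dots,B_K$ are the connected components of the undirected part of $\mathcal G$. Write $\mathrm{Pa}_k$ for the parents of $B_k$ outside $B_k$, and $D$ for the ancestors of $Y$, including $Y$, in $\mathcal G_{V\setminus A}$.

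**Proposition 1 (Guo and Perković, 2022, §§3–4).** *The buckets can be ordered so that $\mathrm{Pa}_k\subseteq B_1\cup\dots\cup B_{k-1}$, and every vertex of $\mathrm{Pa}_k$ is a parent of every vertex of $B_k$. Further,*
$$X_{B_k}=\Lambda_k^\top X_{\mathrm{Pa}_k}+\varepsilon_k,$$
*where $\Lambda_k=\Gamma_{\mathrm{Pa}_k,B_k}(I-\Gamma_{B_k,B_k})^{-1}$ and $\varepsilon_k=(I-\Gamma_{B_k,B_k})^{-\top}\epsilon_{B_k}$. If $\Lambda$ is the $V\times V$ matrix with blocks $\Lambda_k$ and zeros elsewhere, then*
$$\tau=f(\Lambda):=w^\top\Lambda_{A,D}\big[(I-\Lambda_{D,D})^{-1}\big]_{D,Y}.$$

In particular, the $\Lambda_k$ can be varied freely within the model while the laws of the $\varepsilon_k$ stay fixed. The $\mathcal G$-regression estimator is $\hat\tau=f(\hat\Lambda)$, where $\hat\Lambda_k$ is the least squares coefficient of $X_{B_k}$ on $X_{\mathrm{Pa}_k}$. We write $\Sigma_k=\operatorname{cov}X_{\mathrm{Pa}_k}$ and $\Omega_k=\operatorname{cov}\varepsilon_k$.

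### 3.2 Size of the graph and conditions on the errors

Let $p=|V|$ and $d=\max_k|\mathrm{Pa}_k|$. For a DAG, $d$ is the maximum in-degree. The *depth* $L$ is the length of the longest directed path from $A$ to $Y$. We assume $d,L\ge1$, since otherwise $f=0$.

For a constant $\kappa\ge3$, consider the following conditions on the standardized errors $\epsilon_v/\operatorname{sd}(\epsilon_v)$.

- **(M)** Their fourth moments are at most $\kappa$.
- **(D)** They have densities bounded by $\kappa$.

Gaussian errors satisfy both. Under (M), every linear combination of independent errors has kurtosis at most $\kappa$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$. We use $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

## 4. An efficiency bound of all orders

Let $z=(z_1,\dots,z_K)$, where $z_k$ has the shape of $\Lambda_k$. Call a polynomial in $z$ *multi-affine* if it is affine in each block $z_k$ separately. Such a polynomial has the form $P(z)=\sum_S c_Sz^S$, where each set $S$ contains at most one entry of each block. We allow vector coefficients, and define
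$$N_t(P)=\sum_S t^{|S|}|c_S|^2=\mathbb E|P(\sqrt t\,g)|^2. \tag{1}$$
Here $g$ is any array of independent variables with mean zero and variance one.

Define $\Lambda(z)$ by $\Lambda_k(z)=\Lambda_k+\Sigma_k^{-1/2}z_k\Omega_k^{1/2}$, and set $F(z)=f(\Lambda(z))$. A path contributing to $f$ enters each bucket at most once. Hence $F$ is multi-affine, of degree at most $L$.

**Definition 2 (Efficiency function).** The efficiency function of the model is
$$R(t)=N_t(F-\tau)=\sum_{j\ge1}v_jt^j,$$
where $v_j$ is the sum of the squared coefficients of degree $j$ in $F$.

Note that $N_t(\nabla F)=R'(t)$ and $N_t(\nabla^2F)=R''(t)$. The first coefficient $v_1$ is the asymptotic variance of $\mathcal G$-regression in a fixed model.

Although $F$ can have exponentially many terms, $R$ is computable in polynomial time. Let $T$ be $(I-\Lambda_{D,D})^{-1}$, padded with zeros to a $V\times V$ matrix. Define $h\in\mathbb R^V$ by $h_A=w$, $h_D^\top=w^\top\Lambda_{A,D}T_{D,D}$ and zero elsewhere. Set
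$$a_k=|\Sigma_k^{-1/2}h_{\mathrm{Pa}_k}|^2,\qquad Q_{kl}=|\Omega_k^{1/2}T_{B_k,\mathrm{Pa}_l}\Sigma_l^{-1/2}|^2,\qquad b_k=|\Omega_k^{1/2}T_{B_k,Y}|^2 .$$

**Proposition 3.** *We have $v_j=a^\top Q^{j-1}b$, and hence $R(t)=t\,a^\top(I-tQ)^{-1}b$.*

**Proof.** Write $\Delta_k=\Lambda_k(z)-\Lambda_k$. By the resolvent expansion, the part of $F$ of degree $j$ is
$$\sum_{k_1<\dots<k_j}h_{\mathrm{Pa}_{k_1}}^\top\Delta_{k_1}T_{B_{k_1},\mathrm{Pa}_{k_2}}\Delta_{k_2}\cdots\Delta_{k_j}T_{B_{k_j},Y}.$$
Different summands share no monomial. Each has the form $M_0z_{k_1}M_1\cdots z_{k_j}M_j$, whose squared coefficients sum to
$$\prod_i|M_i|^2=a_{k_1}Q_{k_1k_2}\cdots Q_{k_{j-1}k_j}b_{k_j}.$$
Finally, $Q$ is strictly upper triangular, so the geometric series terminates. ∎

**Example.** Consider $A\to M\to Y$ with coefficients $\lambda_1,\lambda_2$ and unit error variances. Then
$$R(1/n)=\frac1n\Big(\lambda_2^2+\frac{\lambda_1^2}{1+\lambda_1^2}\Big)+\frac1{n^2(1+\lambda_1^2)}.$$
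The second term cannot be neglected when both coefficients are $O(n^{-1/2})$. In that region the bound has order $n^{-2}$, whereas regressing $Y$ on $A$ gives a variance of order $n^{-1}$.

## 5. Risk of recursive least squares

**Theorem 4.**

*(i) Suppose (M) and (D) hold and $n\ge C(d+L)$. Then, for any $p$, the estimator $\hat\tau$ is unbiased and*
$$\operatorname{var}\hat\tau\le R\Big(\frac{1+\delta}n\Big),\qquad \delta=C\sqrt{\frac{d+L}n}.$$

*(ii) Suppose (M) holds, $y>0$ and $n\ge C(d+\log p+y)$. Then, for any $L$, there is an event $\mathcal E$ of probability at least $1-e^{-y}$ such that*
$$\mathbb E\big[(\hat\tau-\tau)^2\mathbf 1_{\mathcal E}\big]\le R\Big(\frac{1+\delta}n\Big),\qquad \delta=C\sqrt{\frac{d+\log p+y}n}.$$

The proof uses two lemmas. The first extends (1), as an inequality, to martingale differences. Its second part needs only marginal moments of the conditional variances, which is what removes the dependence on $p$.

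**Lemma 5.** *Let $(\xi_k)$ be adapted to a filtration $(\mathcal F_k)$, and let $\sigma_k\ge0$ be $\mathcal F_{k-1}$-measurable. Suppose that, given $\mathcal F_{k-1}$ and for every $|u|=1$, the variable $\langle u,\xi_k\rangle$ has mean zero, variance at most $\sigma_k^2$ and fourth moment at most $\kappa\sigma_k^4$. Let $P$ be multi-affine.*

*(i) If $\sigma_k^2\le t$ for all $k$, then $\mathbb E|P(\xi)|^2\le N_t(P)$.*

*(ii) If $\deg P\le L$, $m\ge4L$ and $\|\sigma_k\|_m^2\le t$ for all $k$, then $\mathbb E|P(\xi)|^2\le N_{t'}(P)$, where*
$$t'=t\,\kappa^{2L/m}\,\frac{m+2L}{m-2L}.$$

*In both cases $\mathbb EP(\xi)=P(0)$.*

**Proof.** It suffices to treat scalar $P$. We use induction on $K$. Write $P=P_0+\langle z_K,P_1\rangle$, where $P_0$ and $P_1$ involve only earlier blocks. Then $N_t(P)=N_t(P_0)+tN_t(P_1)$. Conditioning on $\mathcal F_{K-1}$ gives (i).

For (ii), define $q_j\in[2,4]$ by $1/q_j=1/2-(L-j)/m$, for $0\le j\le L$. We claim that
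$$\|P(\xi)\|_{q_j}^2\le N_{t'}(P)\quad\text{whenever }\deg P\le j.$$
This is trivial for constants. Let $j\ge1$ and $q=q_j$.

Rio (2009, Proposition 2.1) shows that $\|U+W\|_q^2\le\|U\|_q^2+(q-1)\|W\|_q^2$ if $q\ge2$ and $\mathbb E[W\mid U]=0$. Take $U=P_0(\xi)$ and $W=\langle\xi_K,P_1(\xi)\rangle$. Interpolating between the conditional second and fourth moments, and then applying Hölder's inequality, gives
$$\|W\|_q\le\kappa^{L/m}\big\|\sigma_K|P_1(\xi)|\big\|_q\le\kappa^{L/m}\sqrt t\,\big\||P_1(\xi)|\big\|_{q_{j-1}}.$$
The entries of $P_1$ have degree at most $j-1$. By Minkowski's inequality and the induction hypothesis, the square of the last norm is at most $N_{t'}(P_1)$. Since $q-1\le(m+2L)/(m-2L)$, the claim follows. Taking $j=L$ gives (ii).

In both cases $W$ is integrable with mean zero, which gives the last assertion. ∎

Let $\hat\Sigma_k=\mathbf X_{\mathrm{Pa}_k}^\top\mathbf X_{\mathrm{Pa}_k}/n$, and let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k^{-1/2}\hat\Sigma_k\Sigma_k^{-1/2}$.

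**Lemma 6.** *Under (M), for all $y>0$,*
$$\mathbb P\big(\lambda_k<1-C\sqrt{(d+y)/n}\big)\le e^{-y}. \tag{2}$$
*If also (D) holds and $n\ge C(d+L)$, then $\|\lambda_k^{-1}\|_m\le1+C\sqrt{(d+L)/n}$ for $m=\sqrt{nL}$.*

**Proof.** Inequality (2) is Theorem 1.1 of Oliveira (2016), which assumes only that all linear forms have bounded kurtosis.

Under (D), every linear combination of the errors with unit variance has density at most $\sqrt2\kappa$ (Rudelson and Vershynin, 2015, Theorem 1.2). For such designs and $n\ge6d$, Mourtada (2022, Theorem 4) proves that $\mathbb P(\lambda_k\le s)\le(Cs)^{n/6}$ for $0<s<1$. Hence $\|\lambda_k^{-1}\|_{n/12}\le C$. Since $m/n$ is small, the Cauchy–Schwarz inequality and (2) give
$$\mathbb E[\lambda_k^{-m};\lambda_k<1/2]\le C^me^{-cn}\le1.$$
On $\{\lambda_k\ge1/2\}$ we have $\lambda_k^{-1}\le e^{2(1-\lambda_k)_+}$. Integrating the sub-Gaussian tail (2) gives
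$$\mathbb Ee^{2m(1-\lambda_k)_+}\le2\exp\big(Cm\sqrt{d/n}+Cm^2/n\big).$$
Add the two bounds and take the $m$th root, using $m\ge\sqrt n$. ∎

**Proof of Theorem 4.** Let $\mathcal F_k$ be generated by the data on $B_1,\dots,B_k$. Let the rows of $\mathbf E_k$ be the $n$ copies of $\varepsilon_k^\top\Omega_k^{-1/2}$. Then $\hat\tau=F(\xi)$, where
$$\xi_k=\Sigma_k^{1/2}(\hat\Lambda_k-\Lambda_k)\Omega_k^{-1/2}=n^{-1}\Sigma_k^{1/2}\hat\Sigma_k^{-1}\mathbf X_{\mathrm{Pa}_k}^\top\mathbf E_k . \tag{3}$$
The matrix $\mathbf E_k$ is independent of $\mathcal F_{k-1}$, and its entries are uncorrelated with unit variance. Given $\mathcal F_{k-1}$, each $\langle u,\xi_k\rangle$ is a linear combination of independent errors. Thus Lemma 5 applies with $\sigma_k^2=1/(n\lambda_k)$.

For (i), use Lemma 5(ii) and Lemma 6 with $P=F-\tau$ and $m=\sqrt{nL}$.

For (ii), let $\mathcal E_k=\{\lambda_k\ge1/(1+\delta)\}\in\mathcal F_{k-1}$ and $\mathcal E=\bigcap_k\mathcal E_k$. By (2), $\mathbb P(\mathcal E)\ge1-e^{-y}$. Apply Lemma 5(i) to the variables $\xi_k\mathbf 1_{\mathcal E_k}$, which equal $\xi_k$ on $\mathcal E$. ∎

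## 6. Efficiency theory

Throughout this section the errors are Gaussian. Since $R$ depends only on second moments, the lower bounds also apply to the worst case over error laws with given variances. Estimators may be arbitrary functions of the data.

### 6.1 Unbiased estimators

**Theorem 7.** *Let $n\ge C(d+L)$. If $\tilde\tau$ is unbiased for all values of $\Lambda$, then at every parameter value*
$$\operatorname{var}\tilde\tau\ge R\Big(\frac1{(1+\delta)n}\Big),\qquad\delta=C\sqrt{\frac{d+L}n}.$$

**Proof.** Assume the variance is finite. Put $\tilde{\mathbf X}_k=\mathbf X_{\mathrm{Pa}_k}\Sigma_k^{-1/2}$ and $s_k=\tilde{\mathbf X}_k^\top\mathbf E_k$. The likelihood ratio of $\Lambda(z)$ to $\Lambda$ is
$$\prod_k\exp\big(\langle z_k,s_k\rangle-|\tilde{\mathbf X}_kz_k|^2/2\big).$$
If $S$ has at most one entry in each block, the derivative $\partial^S$ of this ratio at zero is $s^S$. Near zero, the derivatives are dominated by square-integrable functions, so we may differentiate the unbiasedness identity. Writing $F=\sum_Sc_Sz^S$, we obtain $\mathbb E[(\tilde\tau-\tau)s^S]=c_S$ for $S\ne\emptyset$. Therefore
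$$\mathbb E\big[(\tilde\tau-\tau)(F(ts)-\tau)\big]=R(t). \tag{4}$$

The scores $s_k$ satisfy the hypotheses of Lemma 5, with $\sigma_k$ the largest singular value of $\tilde{\mathbf X}_k$. This is a standard Gaussian matrix, so $\mathbb P(\sigma_k>\sqrt n+\sqrt d+y)\le e^{-y^2/2}$. Integrating as in Lemma 6 gives $\|\sigma_k\|_m^2\le n(1+C\sqrt{(d+L)/n})$ for $m=\sqrt{nL}$. Lemma 5(ii) now yields
$$\mathbb E(F(ts)-\tau)^2\le R\big(t^2n(1+\delta)\big).$$
For $t=1/\{(1+\delta)n\}$ the right-hand side equals $R(t)$. Apply the Cauchy–Schwarz inequality to (4). ∎

Comparing Theorems 4(i) and 7 gives the following.

**Corollary 8.** *There is a universal constant $C$ such that, for $n\ge C(d+L)$, the variance of $\mathcal G$-regression from $n+\lceil C\sqrt{n(d+L)}\rceil$ observations is at most that of any unbiased estimator from $n$ observations. This holds for every graph, every identified effect and every Gaussian parameter value.*

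The competitors include every valid adjustment estimator. A competitor may even be chosen with knowledge of the parameter value at which the comparison is made.

### 6.2 Arbitrary estimators

Fix a model and a radius $r\ge1$. For an array $z$ with entries in $[-1,1]$, let $\mathbb P_z$ be the law of the sample with coefficients $\Lambda(rz/\sqrt n)$ and unchanged $\Omega_k$. Thus each standardized coefficient moves by at most $r$ standard errors. The effect under $\mathbb P_z$ is $G(z)=F(rz/\sqrt n)$. The function $R$ continues to refer to the center $z=0$.

**Theorem 9.**

*(i) If $n\ge20r^2d$, then every estimator satisfies*
$$\sup_z\mathbb E_z(\tilde\tau-G(z))^2\ge\frac1{2r^2}R\Big(\frac{r^2}{21n}\Big).$$

*(ii) If $n\ge10r^2(d+\log p)$, there are $z,z'$ with $\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le1/4$ and*
$$|G(z)-G(z')|\ge\Delta:=\frac1{14r}R\Big(\frac{r^2}{3n}\Big)^{1/2}.$$

Taking $r^2=21$ in (i) gives the lower bound $R(1/n)/42$, whatever $p$ and $L$ are. By (ii), every estimator errs by at least $\Delta/2$, with probability at least $3/8$, at one of two points. So the bound survives the removal of a rare event, as in Theorem 4(ii). Moreover, an interval with coverage $1-\alpha$ at both points has length at least $\Delta$ with $\mathbb P_z$-probability at least $3/4-2\alpha$.

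The main step is to show that perturbing all coefficients at once typically inflates the Fisher information by only a constant factor. Let $\Sigma_k(z)$ be the covariance of $X_{\mathrm{Pa}_k}$ under $\mathbb P_z$, and let $M_k(z)$ be the largest eigenvalue of $\Sigma_k^{-1/2}\Sigma_k(z)\Sigma_k^{-1/2}$. Scores of different blocks are uncorrelated, so the Fisher information at $z$ in direction $u$ satisfies
$$\mathcal I_z(u)\le r^2\sum_kM_k(z)|u_k|^2. \tag{5}$$

**Lemma 10.** *Let the entries of $z$ be independent, symmetric and in $[-1,1]$. If $q\ge d$ and $n\ge10r^2q$, then $\mathbb EM_k(z)^q\le5^d8^q$.*

**Proof.** Put $t=r^2/n$ and $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_K)$. Fix $y\in\mathbb R^V$ such that $y^\top X$ has variance one under $\mathbb P_0$. Its variance under $\mathbb P_z$ is $|\psi|^2$, where $\psi=\Omega^{1/2}(I-\Lambda(\sqrt tz))^{-1}y$. The resolvent identity gives
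$$\psi=\psi^0+\sqrt t\sum_lU_lz_l\psi_{B_l},\qquad U_l=\Omega^{1/2}[(I-\Lambda)^{-1}]_{V,\mathrm{Pa}_l}\Sigma_l^{-1/2},$$
where $|\psi^0|=1$. The columns of $U_l$ are orthonormal and supported on buckets before $B_l$.

We solve this triangular system by visiting the vertices in reverse bucket order. Start from $S=\psi^0$. At $v\in B_l$, replace $S$ by $S+\sqrt t\,S_vU_lz_{l,v}$, where $z_{l,v}$ is column $v$ of $z_l$. Visited coordinates never change again, $S$ is never zero, and its final value is $\psi$. Define
$$\Psi=|S|^2-\tfrac12\sum_{v\text{ visited}}S_v^2\ \ge\ \tfrac12|S|^2 .$$
The step at $v$ increases $\Psi$ by at most
$$2\sqrt t\,S_v\langle U_l^\top S,z_{l,v}\rangle+(td-\tfrac12)S_v^2.$$
By $1+x\le e^x$ and Hoeffding's lemma, the conditional mean of $(\Psi_{\rm new}/\Psi)^q$ is at most
$$\exp\Big\{\frac{qS_v^2}{\Psi}\Big(4qt+td-\frac12\Big)\Big\}\le1.$$
Thus $\Psi^q$ is a supermartingale starting at one, and $\mathbb E|\psi|^{2q}\le2^q$.

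Finally, take a $1/2$-net of the unit sphere in $\mathbb R^{\mathrm{Pa}_k}$ with at most $5^d$ points $e$. Then $M_k(z)$ is at most four times the largest variance of $e^\top\Sigma_k^{-1/2}X_{\mathrm{Pa}_k}$ over the net. The result follows. ∎

**Proof of Theorem 9.** Put $t=r^2/n$.

(i) Give the entries of $z$ independent prior densities $\pi(x)=\frac{15}{16}(1-x^2)^2$. This law has variance $1/7$ and kurtosis $7/3$. Its score $\phi=\pi'/\pi$ satisfies $\mathbb E\phi=0$, $\mathbb E\phi^2=10$ and $\mathbb E[x\phi(x)]=-1$.

Define the vector field $u(z)=(\nabla G)(z/3)$. Its entry $u_i$ does not depend on $z_i$. Orthogonality of monomials gives
$$\mathbb E\langle\nabla G,u\rangle=\sum_jj\,21^{1-j}v_jt^j=:J\ge21R(t/21).$$
Let $\dot\ell$ be the score of $\mathbb P_z$. Integrating by parts in $z$,
$$J=\mathbb E\Big[(\tilde\tau-G)\Big(\langle u,\dot\ell\rangle+\sum_iu_i\phi(z_i)\Big)\Big]. \tag{6}$$
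The two terms in the second factor are orthogonal, and we bound their second moments separately.

Bonami's inequality states that $\|P(z/\sqrt3)\|_4\le\|P(z)\|_2$ for multilinear $P$ in independent symmetric variables of kurtosis at most 9 (O'Donnell, 2014, Chapter 9). Hence $\sum_i\|u_i\|_4^2\le J$. Lemma 10 with $q=2d$ gives $\|M_k\|_2\le18$. By (5) and the Cauchy–Schwarz inequality, $\mathbb E\langle u,\dot\ell\rangle^2\le18r^2J$.

For $i\ne l$, multi-affinity gives $\mathbb E[u_iu_l\phi(z_i)\phi(z_l)]=\mathbb E(\partial_lu_i)^2$. Therefore
$$\mathbb E\Big(\sum_iu_i\phi(z_i)\Big)^2=\sum_j\{10+7(j-1)\}\,j\,63^{1-j}v_jt^j\le10J.$$
By (6), the Bayes risk is at least $J/(28r^2)$, which proves (i).

(ii) Let $\rho$ be the path metric on the cube induced by $\mathcal I_z$. Along a path, the probability of any event changes at a rate of at most half the square root of the information. Hence $\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le\rho(z,z')/2$.

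Let $W$ be the maximum of $|G(z)-G(z')|$ over pairs with $\rho(z,z')\le1/2$. It suffices to show that $W\ge\Delta$. Cutting paths into pieces gives $|G(z)-G(z')|\le W\{2\rho(z,z')+1\}$ for all pairs. Consequently,
$$\bar G(z)=\min_{z'}\{G(z')+2W\rho(z,z')\}$$
lies between $G-W$ and $G$, and is $2W$-Lipschitz for $\rho$. By (5), $|\nabla\bar G|^2\le4W^2r^2\max_kM_k$ almost everywhere.

Now let $z$ be uniform on the cube. Lemma 10 with $q=d+\log p$ gives $\mathbb E\max_kM_k\le(p5^d8^q)^{1/q}\le40$. The Poincaré inequality for the cube, $\operatorname{var}\bar G\le\mathbb E|\nabla\bar G|^2$, then yields
$$R(t/3)^{1/2}=\operatorname{sd}(G)\le W+2\sqrt{40}\,rW\le14rW.\qquad∎$$

### 6.3 The threshold for attaining the bound

Let $\mathcal C_n$ consist of all identified problems with Gaussian errors, $p\le p_n$, $d\le d_n$ and $L\le L_n$, where $2\le d_n<p_n$ and $L_n\ge1$. Say that estimators $\tilde\tau_n$, which may depend on $\mathcal G,A,Y,w$, *attain the bound* if the following holds for some $\delta_n\to0$. In every model of $\mathcal C_n$ there is an event $\mathcal E$ with
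$$\mathbb P(\mathcal E)\ge1-\delta_n,\qquad\mathbb E[(\tilde\tau_n-\tau)^2\mathbf 1_{\mathcal E}]\le R\big((1+\delta_n)/n\big).$$

**Theorem 11.** *Some sequence of estimators attains the bound if and only if*
$$d_n+\min(L_n,\log p_n)=o(n).$$
*In that case $\mathcal G$-regression attains it.*

The necessity of the second term follows from the next result, which shows a failure by an exponential factor. The construction places many long paths in parallel. On each path, a single covariate controls the information about all the unknown coefficients. On a few paths this covariate has an atypically small sample variance by chance, and those paths conceal others that carry a real effect.

**Proposition 12.** *For every $\gamma>0$ there is $c=c(\gamma)>0$ such that, for all large $n$, some DAG with $d=2$, $L\le\gamma n$ and $\log p\le\gamma n$ has the following property. For every estimator there is a Gaussian SEM on this DAG in which*
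$$\mathbb P\Big\{(\tilde\tau-\tau)^2\ge e^{cn}R\big((1+c)/n\big)\Big\}\ge1/3.$$

**Proof.** Fix a small $\beta_0>0$. Let $\ell=\lceil\beta_0n\rceil$, $\beta=\ell/n\le1$ and $s^2=\beta/24$. Set
$$\mu=(8/s^2)^\ell,\qquad\nu=\lceil\mu^2s^{2\ell}e^{-\beta\ell/16}\rceil .$$

*The graph.* Let $X_A\sim\mathcal N(0,\sigma^2)$, and take $\nu$ modules that share only this variable. A module consists of $W\sim\mathcal N(0,\omega)$ and
$$I_j=O_{j-1}+W+\sigma'e_j',\qquad O_j=\sigma(\theta_jI_j+e_j),\qquad j=1,\dots,\ell,$$
where $O_0=X_A$ and the errors $e_j,e_j'$ are standard normal. The outputs $O_\ell$ are summed through a binary tree with root $Y$. Each internal vertex of the tree has unit coefficients and error variance $\sigma'^2$. Only the parameters $(\omega_i,\theta_{i1},\dots,\theta_{i\ell})$ of the modules $i=1,\dots,\nu$ will vary.

The in-degree is two. Both $L$ and $\log p$ are $O(\ell\log(2/\beta)+\log n)$, and so are at most $\gamma n$ if $\beta_0$ is small.

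Let $\sigma'\to0$ and then $\sigma\to0$, and measure the effect in units of $\sigma^\ell$. In the first limit, the parent covariance matrices of the $I_j$ and of the tree vertices stay nonsingular, so these vertices cease to contribute to $R$. In the second limit, $\operatorname{var}I_j\to\omega$. Hence
$$\tau=\sum_i\prod_j\theta_{ij},\qquad R(t)\to\sum_i\Big\{\prod_j\Big(\theta_{ij}^2+\frac t{\omega_i}\Big)-\prod_j\theta_{ij}^2\Big\}. \tag{7}$$

A known invertible linear map transforms the data into the variables $W$, $\tilde O_j=O_j/\sigma$, and standard normal errors. Their law converges in total variation to one in which the modules are independent, $\tilde O_j=\theta_jW+e_j$, and the other variables carry no information. For each $n$ we use finitely many parameter values. It therefore suffices to argue in this limit, and then take $\sigma,\sigma'$ small enough.

*One module.* Let $P_0$ be the law of the $n$ observations of a module with $\omega=1$ and $\theta=0$. Let $P_\pm$ be the mixture with $\omega=1/(1+\beta)$ and $|\theta_j|=s/\sqrt n$, where the signs are uniform subject to their product being $\pm1$.

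Let $\mathbf W,\tilde{\mathbf O}_j\in\mathbb R^n$ be the data. Put $x=s|\mathbf W|/\sqrt n$ and $g_j=\langle\mathbf W,\tilde{\mathbf O}_j\rangle/|\mathbf W|$. Under $P_0$, the $g_j$ are independent standard normal variables, independent of $\mathbf W$. Averaging over the signs gives
$$\frac{dP_+-dP_-}{dP_0}=2(1+\beta)^{n/2}e^{-\beta|\mathbf W|^2/2}\prod_je^{-x^2/2}\sinh(xg_j).$$
Let $\mathcal D$ be the second moment of this ratio under $P_0$. We use the three facts
$$e^{-x^2}\mathbb E[\sinh^2(xg_j)\mid\mathbf W]=\sinh(x^2)\le x^2e^{x^2},$$
$$\mathbb E\big[|\mathbf W|^{2\ell}e^{-y|\mathbf W|^2}\big]=(1+2y)^{-n/2-\ell}\prod_{j=0}^{\ell-1}(n+2j),$$
$$\prod_{j=0}^{\ell-1}\Big(1+\frac{2j}n\Big)\le(1+2\beta)^{n/2+\ell}e^{-\ell}.$$
The last follows by comparing the sum of logarithms with an integral. Taking $y=\beta(1-s^2)$, we obtain
$$\mathcal D\le4s^{2\ell}(1+\beta)^ne^{-\ell}\Big(\frac{1+2\beta}{1+2\beta-2\beta s^2}\Big)^{n/2+\ell}\le4s^{2\ell}e^{n(-\beta^2/4+3\beta s^2)}=4s^{2\ell}e^{-\beta\ell/8}.$$

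*All modules.* Under prior $\Pi_\pm$, each module is independently active with probability $\mu/\nu\le1/2$. An active module has parameters drawn as in $P_\pm$, and the others have the parameters of $P_0$. Bounding the Kullback–Leibler divergence by the chi-square divergence in each module, the divergence between the two marginal laws of the data is at most
$$2\nu(\mu/\nu)^2\mathcal D\le8e^{-\beta\ell/16}\to0.$$

With probability tending to one, the number $J$ of active modules is at least $\mu/2$. In that case $\tau=\pm J(s^2/n)^{\ell/2}$. For $t=(1+\beta/32)/n$, (7) gives
$$\frac{R(t)}{\tau^2}\le\frac{\nu t^\ell+J(5/n)^\ell}{J^2(s^2/n)^\ell}\le8e^{-\beta\ell/32}+2(5/8)^\ell .$$
The priors cannot be distinguished, and they give $\tau$ opposite signs. Hence, at some parameter value with $J\ge\mu/2$, any given estimator has $|\tilde\tau-\tau|\ge|\tau|$ with probability at least $1/2-o(1)$. Choose $c$ small enough. ∎

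**Proof of Theorem 11.** For sufficiency, use Theorem 4(i) when $L_n\le\log p_n$, and otherwise Theorem 4(ii) with $y=\sqrt n$.

If the condition fails, then for some $\gamma\in(0,1/2)$ and along a subsequence, either $\min(L_n,\log p_n)\ge\gamma n$ or $d_n\ge\gamma n$. Proposition 12 rules out attainment in the first case.

In the second case, let $Y$ have $k=\lfloor\gamma n\rfloor$ independent standard normal parents, one of which is $A$, and unit error variance. Then $R(t)=t$. Put a centered isotropic normal prior on the coefficients and let its variance grow. The posterior of $\tau$ is normal, and its variance tends to a variable distributed as $1/\chi^2_{n-k+1}$. Thus, for an independent standard normal $Z$ and any $B>0$,
$$\sup\mathbb E\min\{n(\tilde\tau-\tau)^2,B\}\ge\mathbb E\min\Big\{\frac{nZ^2}{\chi^2_{n-k+1}},B\Big\}\to\mathbb E\min\Big\{\frac{Z^2}{1-\gamma},B\Big\}.$$
The limit exceeds one for large $B$. Attainment would bound the left-hand side by $1+\delta_n+B\delta_n$, a contradiction. ∎

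## 7. Honest confidence intervals

Let $\hat R(t)=\sum_j\hat v_jt^j$ be obtained from Proposition 3 by substituting $\hat\Lambda$, $\hat\Sigma_k$ and the residual covariance matrices $\hat\Omega_k$. Let $\zeta_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$. The Wald interval is $\hat\tau\pm\zeta_{\alpha/2}\hat S$, where $\hat S^2=\hat v_1/n$. It can fail completely, even where the point estimator attains the bound.

**Proposition 13.** *There are Gaussian models with $d=1$ and $p=n^2+1$ in which the coverage of the Wald interval tends to zero.*

**Proof.** Take a chain of $n^2$ edges from $X_A\sim\mathcal N(0,1)$ to $X_Y$, with coefficients $2^{-1/2}$ and error variances $1/2$. Then $\hat\tau/\tau=\prod_j(1+y_j)$, where $y_j=Z_j/|\mathbf X_{j-1}|$ and the $Z_j$ are independent standard normal.

With probability tending to one, for all $j$ we have $n/2\le|\mathbf X_j|^2\le2n$, $|y_j|\le1/2$ and $\hat\Omega_j\le1$, and also $\sum_jy_j^2\ge n/3$. The martingale $\sum_jy_j$ is $O_P(\sqrt n)$. Since $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$, we obtain $0<\hat\tau\le e^{-n/10}\tau$ and $\hat S\le4\sqrt n\,\hat\tau$ with probability tending to one. The interval then lies below $\tau$. ∎

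The repair uses the higher coefficients of $\hat R$, evaluated at an inflated noise level. Define
$$\hat H^2=(30/n)^2\hat R''(30/n),\qquad C_\alpha=36(1+\zeta_{\alpha/4})/\alpha^2,$$
and take the half-width
$$\hat W=\zeta_{\alpha/2}\hat S+C_\alpha\sqrt{\hat H(\hat S+\hat H)}.$$

**Theorem 14.** *Consider any sequence of graphs, identified effects and models whose standardized errors are uniformly sub-Gaussian. Suppose $d+\max_k|B_k|+\log p=o(n)$. Then the following hold.*

*(i) $\liminf_n\mathbb P(|\hat\tau-\tau|\le\hat W)\ge1-\alpha$.*

*(ii) $\hat W=O_P\big(R(40/n)^{1/2}\big)$.*

*(iii) If $v_1>0$ and $\sum_{j\ge2}v_j(40/n)^j=o(v_1/n)$, then $\sqrt{n/v_1}\,(\hat\tau-\tau)\Rightarrow\mathcal N(0,1)$ and $\sqrt{n/v_1}\,\hat W\to\zeta_{\alpha/2}$ in probability.*

Since the sequence is arbitrary, the coverage is uniform. By Theorem 9(ii) with $r=11$, every honest interval with $\alpha<3/8$ must have length of the order in (ii) at some nearby Gaussian model. Part (iii) applies in particular to every fixed model with $v_1>0$, where the correction has no first-order cost.

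For the proof we need to know that $\hat H$ is rarely much too small. Unbiasedness would not suffice, because a long product can be far below its mean with high probability.

**Lemma 15.** *Let $(\xi_k)$ be adapted to $(\mathcal F_k)$. Suppose that, given $\mathcal F_{k-1}$ and for every $|u|=1$, the variable $\langle u,\xi_k\rangle$ has mean zero, variance at most 2 and fourth moment at most 4. Then every nonzero vector-valued multi-affine $P$ satisfies*
$$\mathbb E\,\frac{N_2(P)}{N_{28}(P(\xi+\cdot))}\le1 .$$

**Proof.** Let $g$ be an independent standard normal array, and put
$$V_k=\mathbb E_g\big|P(\xi_1+\sqrt{28}g_1,\dots,\xi_k+\sqrt{28}g_k,\sqrt2g_{k+1},\dots,\sqrt2g_K)\big|^2 .$$
By (1), it suffices to show that $1/V_k$ is a supermartingale.

Condition on $\mathcal F_{k-1}$. As a function of its $k$th argument, the polynomial above has the form $P_0+P_1z_k$, with values in the Hilbert space of square-integrable functions of $(g_l)_{l\ne k}$. Writing $|P_1|$ for the Hilbert–Schmidt norm,
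$$V_{k-1}=|P_0|^2+2|P_1|^2,\qquad V_k=|P_0+P_1\xi_k|^2+28|P_1|^2.$$
In particular, all $V_k$ are positive. If $P_1=0$ there is nothing to prove. Otherwise set
$$\eta=|P_1|^2/V_{k-1}\le\tfrac12,\qquad x=2\langle P_0,P_1\xi_k\rangle/V_{k-1},\qquad m=1+26\eta\ge28\eta.$$
Then $\mathbb Ex=0$, $\mathbb Ex^2\le8\eta$ and $\mathbb Ex^4\le64\eta^2$. Also $V_k/V_{k-1}\ge U:=\max(m+x,28\eta)$. Since $U-m\ge x$ and $|U-m|\le|x|$,
$$\frac1U=\frac1m-\frac{U-m}{m^2}+\frac{(U-m)^2}{m^2U}\le\frac1m-\frac x{m^2}+\frac{x^2}{mU}.$$
If $x\ge-1/2$, then $x^2/U\le2x^2$. Otherwise $x^2/U\le4x^4/(28\eta)$. Hence
$$\mathbb E[x^2/U]\le(16+64/7)\eta\le26\eta,$$
and so $\mathbb E[1/U]\le1$. ∎

**Proof of Theorem 14.** *Step 1: a good event.* For $\delta_n\to0$, let $\mathcal E_k\in\mathcal F_{k-1}$ be the event that

- $(1-\delta_n)\Sigma_k\preceq\hat\Sigma_k\preceq(1+\delta_n)\Sigma_k$, and
- every row of $\mathbf X_{\mathrm{Pa}_k}\Sigma_k^{-1/2}$ has squared norm at most $n\delta_n$.

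Let $\mathcal E$ be the event that, for all $k$, $\mathcal E_k$ holds and $(1-\delta_n)\Omega_k\preceq\hat\Omega_k\preceq(1+\delta_n)\Omega_k$.

After whitening, $(X_{\mathrm{Pa}_k},\varepsilon_k)$ is uniformly sub-Gaussian. For such a vector of dimension $m$, with probability at least $1-2e^{-y}$, the squared norm is $O(m+y)$. For $m+y\le n$, with the same probability, its sample covariance has error $O(\sqrt{(m+y)/n})$ in operator norm (Vershynin, 2018, Theorem 4.6.1). The matrix $\hat\Omega_k$ is a Schur complement of the sample covariance of $(X_{\mathrm{Pa}_k},\varepsilon_k)$. A union bound therefore gives $\mathbb P(\mathcal E)\to1$ if $\delta_n\to0$ slowly enough.

Redefine $\xi_k$ as $\sqrt n\,\mathbf 1_{\mathcal E_k}$ times the array in (3), and let $G(z)=F(z/\sqrt n)$. On $\mathcal E$ we have $\hat\tau=G(\xi)$. Given $\mathcal F_{k-1}$, and for $|u|=1$, the variable $\langle u,\xi_k\rangle$ is a sum of $n$ independent centered terms, each of bounded kurtosis and variance $O(\delta_n)$. Its variance is $(1+O(\delta_n))\mathbf 1_{\mathcal E_k}$, and its fourth moment is at most $3+O(\delta_n)$. Thus, for large $n$, Lemma 15 applies, and so does Lemma 5(i) with $t=2$.

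*Step 2: linear and higher-order terms.* Put
$$S^2=|\nabla G(0)|^2=v_1/n,\qquad H^2=4N_2(\nabla^2G)=\sum_{j\ge2}j(j-1)v_j(2/n)^j,$$
and let $Z=\langle\nabla G(0),\xi\rangle$. Order the terms of $Z$ by bucket and then by observation. They are martingale differences. Their conditional variances sum to $(1+o_P(1))S^2$, and their fourth moments sum to $O(\delta_nS^4)$. By the martingale central limit theorem, $Z/S\Rightarrow\mathcal N(0,1)$ along the indices with $S>0$.

Lemma 5(i) gives
$$\mathbb E(G(\xi)-\tau-Z)^2\le H^2,\qquad\mathbb E|\nabla G(\xi)-\nabla G(0)|^2\le H^2. \tag{8}$$
Next, $\hat v_j/n^j$ is the sum of squared coefficients of degree $j$ in $G(\xi+\cdot)$ after the substitution
$$z_k\mapsto\Sigma_k^{1/2}\hat\Sigma_k^{-1/2}z_k\hat\Omega_k^{1/2}\Omega_k^{-1/2}.$$
On $\mathcal E$, these maps have singular values $1+O(\delta_n)$. They therefore change that sum by a factor $(1+O(\delta_n))^j$. So on $\mathcal E$, for large $n$, we have $\hat S=(1+o(1))|\nabla G(\xi)|$ and
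$$28^2N_{28}(\nabla^2G(\xi+\cdot))\le\hat H^2\le31^2N_{31}(\nabla^2G(\xi+\cdot)). \tag{9}$$

*Step 3: length.* By (1), Lemma 5(i) and (9),
$$\mathbb E[\hat H^2\mathbf 1_{\mathcal E}]\le31^2N_{33}(\nabla^2G)\le C\sum_{j\ge2}v_j(40/n)^j.$$
The right-hand side also bounds $H^2$. Together with (8) and the central limit theorem, this proves (ii) and (iii).

*Step 4: coverage.* If $H=0$, then $G$ is affine and (i) follows from Step 2. Suppose $H>0$. By (8), (9), Lemma 15 and Markov's inequality, for any deterministic $u=u_n>0$,
$$|\hat\tau-\tau-Z|\le H/u,\qquad|\nabla G(\xi)|\ge S-H/u,\qquad\hat H\ge uH \tag{10}$$
hold with probability at least $1-3u^2-o(1)$. Let $u_0^2=\alpha/6$. We distinguish two cases.

If $H>u_0^3S$, take $u=u_0$. With probability at least $1-\alpha-o(1)$, both (10) and $|Z|\le\zeta_{\alpha/4}S$ hold. Then
$$|\hat\tau-\tau|\le(1+\zeta_{\alpha/4})H/u_0^3\le C_\alpha\hat H\le\hat W.$$

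If $H\le u_0^3S$, take $u=(H/S)^{1/3}\le u_0$. Under (10) and $\mathcal E$, we have $\hat S\ge(1-u^2-o(1))S\ge S/4$ and $\hat H\ge u^4S$. The interval can then miss $\tau$ only if
$$|Z|/S>\zeta_{\alpha/2}+c'u^2-o(1),\qquad c'=C_\alpha/2-\zeta_{\alpha/2}-1.$$
The probability of missing is therefore at most $\varphi(u^2)+o(1)$, where
$$\varphi(y)=2\{1-\Phi(\zeta_{\alpha/2}+c'y)\}+3y$$
and $\Phi$ is the standard normal distribution function. The function $\varphi$ is convex on $[0,\infty)$, and $\varphi(0)=\alpha$. Since $c'\alpha/6\ge\zeta_{\alpha/4}$, also $\varphi(\alpha/6)\le\alpha$. Hence $\varphi(u^2)\le\alpha$. ∎

## 8. Discussion

The function $R$ governs the risk of $\mathcal G$-regression, the least variance of an unbiased estimator, the local minimax risk and the length of honest intervals. The classical asymptotic variance is its derivative at zero. For attaining the bound, there is no range of $(d,L,p)$ in which another estimator succeeds uniformly and $\mathcal G$-regression fails.

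The results have some limits. The graph is taken as given. The lower bounds concern Gaussian errors, and estimators using higher moments may do better under a particular non-Gaussian law. The sharp constant is established among unbiased estimators. For arbitrary estimators, the risk at a point is compared, up to constants, with the minimax risk over a neighborhood of that point. Finally, the constants in $\hat W$ were chosen to keep the proof short and are too large for routine use. Finding the smallest valid constants remains open.
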